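# Agnostic Contextual Search Using Higher-or-Lower Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual search, a learner sees a feature vector, guesses a hidden value, and is told only whether the guess was too high. It wants to guess within $\varepsilon$ of the value as often as possible. Known algorithms assume that a $d$-dimensional linear model generates all but $C$ of the $T$ values, and their guarantees become linear in $T$ when $C=\Theta(T)$. Krishnamurthy, Lykouris, Podimata and Schapire asked whether sublinear regret against the best linear model in hindsight is possible in that regime.

We determine the minimax regret up to logarithmic factors, for arbitrary values and for every tolerance $r\le\varepsilon$ granted to the benchmark. At $r=\varepsilon$ the regret is linear. For every $r<\varepsilon$ it is $O\big(T^{3/4}(d\log\frac1{\varepsilon-r})^{1/4}\big)$. The exponent $3/4$ is optimal for $r$ close to $\varepsilon$, and it falls to $2/3$ as $r$ decreases. Regret of order $\sqrt T$ is attainable exactly when $r<\varepsilon/2$, and only with polynomial dependence on $1/\varepsilon$. If some linear model generates all but $C$ values, a second algorithm, which knows neither $C$ nor $T$, misses $C+O(C^{2/3}D^{1/3}+D)$ values in expectation, where $D=d\log(1/\varepsilon)$.

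## 1 Introduction

Contextual search extends binary search to targets that depend on observable features. In round $t$ the learner sees $x_t\in\mathbb R^d$, guesses a number $q_t$, and learns whether a hidden value $v_t$ is at least $q_t$. Under the *$\varepsilon$-ball loss*, a guess succeeds if $|q_t-v_t|\le\varepsilon$. A standard example is dosing: a dose works if it is close to the patient's ideal dose, and one observes only the direction of the error.

If $v_t=\langle\theta,x_t\rangle$ for a fixed $\theta$, then $O(d\log(d/\varepsilon))$ mistakes suffice (Lobel et al., 2018). If $C$ of the responses are corrupted, $O(C+d\log(1/\varepsilon))$ mistakes suffice (Paes Leme et al., 2022). Now suppose that the best linear model fits only 30% of the patients. We would like to succeed on nearly 30% of them too, but a bound of $O(C)$ promises nothing. Two difficulties stand in the way.

1. The learner never observes whether a guess succeeded. Evaluating a guess $q$ calls for queries at $q-\varepsilon$ and $q+\varepsilon$, and these may be poor guesses themselves.
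2. There are about $1/\varepsilon$ essentially different guesses, possibly far more than $T$. Binary search avoids trying them all by following the majority of the answers. Here the majority may point away from the best model.

Krishnamurthy et al. (2021), who introduced adversarial corruptions to contextual search, left open the design of algorithms with sublinear regret against the best linear model in hindsight when $C=\Theta(T)$. We address the quantitative form of their question: *if the values are arbitrary, how closely can a learner match the best linear model, and can it do so with only logarithmic dependence on $1/\varepsilon$?*

The answer depends on the tolerance $r$ with which the benchmark is scored. The table omits logarithmic factors and the trivial bound $T$.

| Benchmark tolerance | Minimax regret |
|---|---|
| $0\le r<\varepsilon/2$ | $\min\{\sqrt{dT/\varepsilon},\ d^{1/3}T^{2/3}\}$ |
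| $\varepsilon/2\le r<\varepsilon$ | $\min\{(\frac{d\varepsilon}{\varepsilon-r})^{1/3}T^{2/3},\ d^{1/4}T^{3/4}\}$ |
| $r=\varepsilon$ | $T$ |

Some margin between $r$ and $\varepsilon$ is therefore necessary, but a tiny one is enough. For example, with $\varepsilon=T^{-10}$ and $r=(1-T^{-10})\varepsilon$, the minimax regret is $\tilde\Theta(d^{1/4}T^{3/4})$.

### 1.1 Relation to corruption-robust search

Three losses are commonly studied in contextual search, and for two of them an agnostic guarantee is already available. For the absolute loss, the feedback is a subgradient, so online gradient descent applies (Zinkevich, 2003). For the pricing loss, the revenue is observed and prices can be rounded down to a coarse grid, which gives regret $\tilde O(d^{1/3}T^{2/3})$ (Xu and Wang, 2022). The $\varepsilon$-ball loss is the remaining case. It is nonconvex, it is unobserved, and it does not survive coarse rounding.

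The agnostic problem differs from the corruption model in two conventions. First, there is no true parameter, so guesses are scored against the values that generate the feedback. With $C$ corruptions, this changes the number of mistakes by at most $C$. Second, $v_t$ may depend on the entire past, but not on the current guess. This is necessary. An adversary who sees $q_t$ can choose whichever of $\pm\frac12$ is farther from it, so the learner never succeeds, while one of the two constants succeeds half of the time.

### 1.2 Techniques

We run exponential weights over a net of linear models, each of which predicts an interval. In each round we enlarge the intervals so that they have few distinct endpoints, placed at quantiles of the current weights. The enlarged intervals can be evaluated by importance weighting. Enlargement never lowers the benchmark's score, and for any one value it raises the scores of only a small weight of models. Rounding to weighted quantiles in this way is a technique of Okoroafor et al. (2023). Combined with forced exploration, it gives the exponent $3/4$.

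The faster rates come from the geometry of the loss. A single value is covered only by predictions near it. Hence every neighborhood can divert probability $\Delta$ to exploration at a total cost of $O(\Delta)$, however many neighborhoods there are. This gives the exponent $2/3$. When $r<\varepsilon/2$, a guess at either endpoint of an interval covers the whole interval, so exploration is free. Such a guess also covers points outside the interval. The surplus pays for rounding to geometrically spaced quantiles, which gives the exponent $1/2$.

### 1.3 Related work

Noiseless contextual search was developed by Cohen et al. (2020), Lobel et al. (2018) and Liu et al. (2021), among others. The closest works to ours are those of Krishnamurthy et al. (2021) and Paes Leme et al. (2022). The former obtained mistake bounds of order $Cd^3$ times logarithmic factors, and the latter improved them to $O(C+d\log(1/\varepsilon))$. Zuo (2024) considered corrupted search for Lipschitz functions. These results bound the total loss by a multiple of the corruption, whereas we bound the excess over the benchmark.

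Our problem is a partial monitoring game with expert advice. Finite partial monitoring games have regret exponent $0$, $1/2$, $2/3$ or $1$ (Cesa-Bianchi et al., 2006; Bartók et al., 2014), and our transition at $r=\varepsilon/2$ is analogous to the onset of local observability in that theory. Applying its forced-exploration method to a fixed grid gives a bound that is polynomial in the grid size, and vacuous when $\varepsilon<d/T$.

Meister and Nietert (2021) and Okoroafor et al. (2023) estimate the empirical distribution of an adversarial sequence from threshold queries. Their setting has no contexts, and queries are not scored.

Several other ingredients come from the bandit literature. Our confidence bonus follows Auer et al. (2002) and Beygelzimer et al. (2011). The centered estimator in Section 5.2 is of the doubly robust type (Dudík et al., 2011), and the guarantee it yields is analogous to the small-loss bound of Allen-Zhu et al. (2018). Our lower bounds use perturbations in the style of Kleinberg and Leighton (2003), nested as in Ben-David et al. (2009). The idea of forcing regret $T^{3/4}$ through many hypotheses, each with its own costly test, appears in the work of Cesa-Bianchi et al. (2023) on bilateral trade.

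## 2 Agnostic Search Model

Fix a norm on $\mathbb R^d$. Parameters $\theta$ lie in its unit ball $\Theta$, and contexts lie in the dual unit ball. Let $0<\varepsilon\le1/20$ and $0\le r\le\varepsilon$. Round $t$ proceeds as follows.

1. The adversary, knowing the previous rounds, chooses a context $x_t$ and a value $v_t\in[-1,1]$.
2. The learner sees $x_t$ and draws a guess $q_t\in\mathbb R$.
3. The learner observes $y_t=\mathbf 1\{v_t\ge q_t\}$.

The guess *hits* if $|q_t-v_t|\le\varepsilon$, and *misses* otherwise. The regret is
$$
\mathbb E\left[\max_{\theta\in\Theta}\sum_{t=1}^T\mathbf 1\{|\langle\theta,x_t\rangle-v_t|\le r\}-\sum_{t=1}^T\mathbf 1\{|q_t-v_t|\le\varepsilon\}\right].
$$
Let $R^*$ be its minimax value, and note that $R^*$ is nondecreasing in $r$. We ask how large $R^*$ is, and whether $T$ can be replaced by the number of mistakes of the benchmark. The next two theorems answer these questions.

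**Theorem 2.1.** *Let $\Theta=[-1,1]^d$ and $\rho=\varepsilon-r$.*

*(a) If $r<\varepsilon/2$, then $R^*$ is within a factor $O(\log\frac{T}{\varepsilon-2r})$ of*
$$\min\{T,\ d^{1/3}T^{2/3},\ \sqrt{dT/\varepsilon}\}.$$

*(b) If $\varepsilon/2\le r<\varepsilon$, then $R^*$ is within a factor $O(\log^{1/3}(T/\varepsilon))$ of*
$$\min\Big\{T,\ \big(d\ln\tfrac1\rho\big)^{1/4}T^{3/4},\ \big(\tfrac{d\varepsilon}{\rho}\ln\tfrac1\rho\big)^{1/3}T^{2/3}\Big\}.$$

*(c) If $r=\varepsilon$, then $R^*=\Theta(T)$.*

The upper bounds hold for every norm. For the Euclidean norm, the lower bounds hold whenever $\varepsilon\le1/(20\sqrt d)$, except that the term $\sqrt{dT/\varepsilon}$ loses a factor $d^{1/4}$.

**Theorem 2.2.** *Let $\sigma=\varepsilon/2-r>0$ and $D=\frac{\varepsilon}{\sigma}\,d\ln\frac1\sigma$. For every norm there is an algorithm, depending only on $\Theta$, $\varepsilon$ and $r$, with the following guarantee. For any $T$, any adversary and any fixed $\theta\in\Theta$, let $C$ be the expected number of rounds in which $|\langle\theta,x_t\rangle-v_t|>r$. Then the expected number of misses is at most*
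$$C+O(C^{2/3}D^{1/3}+D).$$

For $r=0$ we have $D=O(d\log(1/\varepsilon))$. Since $C\le T$, Theorem 2.1(a) shows that the dependence $C^{2/3}d^{1/3}$ cannot be improved when $\varepsilon$ is small.

### 2.1 Reduction to interval experts

In the *expert problem of half-width $a$*, each of $N$ experts announces a center $c_i\in[-2,2]$ at the start of every round. Expert $i$ scores a point if $v_t\in I_i=[c_i-a,c_i+a)$. The regret is the expected difference between the best expert's score and the learner's number of hits.

**Lemma 2.3.** *Let $r<a\le\varepsilon$ and $\sigma=a-r$. There are $N\le(7/\sigma)^d$ experts of half-width $a$, with centers in $\frac\sigma3\mathbb Z$, such that for each $\theta\in\Theta$ one expert scores in every round with $|\langle\theta,x_t\rangle-v_t|\le r$.*

*Proof.* By the usual volume argument, $\Theta$ has a $\sigma/3$-net of size at most $(1+6/\sigma)^d$. The net point $\theta'$ announces the multiple of $\sigma/3$ nearest to $\langle\theta',x_t\rangle$. For the net point nearest to $\theta$, this center is within $\sigma/2$ of $\langle\theta,x_t\rangle$. Finally, $r+\sigma/2<a$. ∎

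Section 3 gives a general algorithm for the expert problem. Sections 4 and 5 prove the upper bounds, and Section 6 presents the lower bounds and completes the proof of Theorem 2.1. Throughout, $L\ge1$ is a known upper bound on $\ln N$.

## 3 Exponential Weights with Brackets

Fix a round, and let $w$ be the current probability distribution on experts. A *plan* consists of a partition of the experts into groups, together with an exploration rate $\gamma_i\in(0,1]$ for each expert. A group $G$ has weight $w_G=\sum_{i\in G}w_i$ and *bracket*
$$B_G=[l_G,u_G)=\Big[\min_{i\in G}c_i-a,\ \max_{i\in G}c_i+a\Big).$$

To *follow* the plan, draw $i\sim w$. With probability $\gamma_i$, guess a uniformly random endpoint of the bracket of $i$'s group. Otherwise guess $c_i$. Let $H(v)$ be the probability that this guess is within $\varepsilon$ of $v$. We measure a plan by two quantities:
$$
\text{bias}=\sup_v\Big(\sum_Gw_G\mathbf 1\{v\in B_G\}-H(v)\Big),\qquad
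\text{load}=\sum_G\max_{i\in G}\frac1{\gamma_i}.
$$
The load is at least the number of groups. In the algorithm, endpoints are labeled by group and side, so endpoints at the same location count as different choices.

> **Algorithm 1** (parameter $\eta$). Start with equal weights. In each round:
>
> 1. Normalize the weights to get $w$. Choose a plan, and let $k$ be its number of groups.
> 2. With probability $4\eta k$, guess one of the $2k$ endpoints uniformly at random. Otherwise follow the plan. Each endpoint of $G$ is thus chosen with probability
> $$e_G=2\eta+\tfrac12(1-4\eta k)\sum_{i\in G}w_i\gamma_i.$$
> 3. Observe $y$. Let $\hat g_G$ be $y/e_G$ if the left endpoint of $G$ was chosen, $-y/e_G$ if its right endpoint was chosen, and $0$ otherwise.
> 4. Let $\tilde g_G=\hat g_G+2\eta/e_G$. Multiply the weight of each $i\in G$ by $\exp(\eta\tilde g_G)$.

**Proposition 3.1.** *Suppose that in every round, for every $w$, there is a plan with bias at most $b$ and load at most $V$. Then regret $bT+17\sqrt{VTL}$ is achievable.*

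*Proof.* Set $\eta=\sqrt{L/(18VT)}$. If $\eta>1/(8V)$, the claimed bound exceeds $T$ and there is nothing to prove. Otherwise $4\eta k\le\frac12$, so Algorithm 1 is well defined, and
$$e_G\ge2\eta,\qquad \sum_G\frac{w_G}{e_G}\le4V.$$

Let $\mathbb E_t$ denote expectation conditional on the past and on the adversary's choices in round $t$. Put $g_G=\mathbf 1\{v_t\in B_G\}$. Then
$$\mathbb E_t\hat g_G=\mathbf 1\{v_t\ge l_G\}-\mathbf 1\{v_t\ge u_G\}=g_G,\qquad \mathbb E_t\hat g_G^2\le\frac2{e_G},$$
and hence $\mathbb E_t\tilde g_G^2\le4/e_G+8\eta^2/e_G^2\le6/e_G$. Both $\eta|\hat g_G|$ and $\eta|\tilde g_G|$ are at most $1$. Since $e^z\le1+z+z^2$ for $z\le1$,
$$
\mathbb E_te^{\eta(g_G-\tilde g_G)}\le e^{\eta g_G-2\eta^2/e_G}\Big(1-\eta g_G+\frac{2\eta^2}{e_G}\Big)\le1,\tag{1}
$$
$$
\mathbb E_te^{\eta\tilde g_G}\le1+\eta g_G+\frac{8\eta^2}{e_G}.\tag{2}
$$

Write $g_{t,i}$ and $\tilde g_{t,i}$ for the values belonging to the group of $i$ in round $t$. By (1), $\mathbb E\sum_i\exp(\eta\sum_t(g_{t,i}-\tilde g_{t,i}))\le N$. Jensen's inequality gives
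$$\mathbb E\max_i\sum_t(g_{t,i}-\tilde g_{t,i})\le L/\eta.\tag{3}$$

Next let $Z_t=\sum_i\exp(\eta\sum_{s\le t}\tilde g_{s,i})$. By (2),
$$\mathbb E_t\ln(Z_t/Z_{t-1})\le\eta\sum_Gw_Gg_G+32\eta^2V.$$
The learner hits with conditional probability at least $H(v_t)-4\eta V\ge\sum_Gw_Gg_G-b-4\eta V$. As $Z_0=N$ and $\ln Z_T\ge\eta\max_i\sum_t\tilde g_{t,i}$, we obtain
$$\mathbb E\max_i\sum_t\tilde g_{t,i}\le\mathbb E[\text{number of hits}]+bT+36\eta VT+L/\eta.\tag{4}$$

Each bracket contains the intervals of its members, so $\sum_tg_{t,i}$ is at least the score of expert $i$. Adding (3) and (4) bounds the regret by $bT+36\eta VT+2L/\eta\le bT+17\sqrt{VTL}$. ∎

## 4 Quantile Brackets with Local Exploration

In this section $a=\varepsilon$, so guessing $c_i$ hits whenever expert $i$ scores. Divide the line into *blocks* $[2\varepsilon j,2\varepsilon(j+1))$ for $j\in\mathbb Z$.

**Theorem 4.1.** *In the expert problem of half-width $\varepsilon$, regret $34L^{1/4}T^{3/4}$ is achievable. If no block ever contains more than $M$ distinct centers, then regret $21((M+3)L)^{1/3}T^{2/3}$ is also achievable.*

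*Proof.* Fix $\Delta\in(0,1]$. Merge experts that have the same center, and scan the centers from left to right. Add each center to the current group if the group's weight stays at most $\Delta$, and otherwise start a new group with it. A group with several centers has weight at most $\Delta$. Any two consecutive groups have total weight above $\Delta$, so $k\le2/\Delta+1\le3/\Delta$.

Let $W_j$ be the weight of the centers in block $j$. For an expert $i$ in that block, set
$$\gamma_i=\min\{1,\Delta/W_j\}.$$

We first bound the bias. Fix $v$. The experts that score are those with centers in $(v-\varepsilon,v+\varepsilon]$; let $W$ be their total weight. This interval meets at most two blocks, and $\sum_i w_i\gamma_i\le\Delta$ within each block. Therefore $H(v)\ge W-2\Delta$.

Suppose that $v\in B_G$ but some member of $G$ does not score. Then $[\min_{i\in G}c_i,\max_{i\in G}c_i)$ contains $v-\varepsilon$ or $v+\varepsilon$. These ranges are disjoint for different groups, and they are empty for groups with one center. So there are at most two such groups, each of weight at most $\Delta$. It follows that $\sum_Gw_G\mathbf 1\{v\in B_G\}\le W+2\Delta$, and the bias is at most $4\Delta$.

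Since $\gamma_i\ge\Delta$, the load is at most $3/\Delta^2$. Under the additional hypothesis, each block shares centers with at most $M$ groups, so the load is also at most
$$
\sum_G\Big(1+\sum_{j:\ G\text{ has a center in block }j}\frac{W_j}\Delta\Big)\le k+\frac M\Delta\le\frac{M+3}\Delta.
$$

Apply Proposition 3.1 with $\Delta=(L/T)^{1/4}$ for the first claim, and with $\Delta=((M+3)L/T)^{1/3}$ for the second. If the chosen $\Delta$ exceeds $1$, the corresponding claim is trivial. ∎

The experts of Lemma 2.3 with $a=\varepsilon$ have $L=d\ln(7/\rho)$ and $M\le7\varepsilon/\rho$. Hence, for every $r<\varepsilon$,
$$
R^*=O\Big(\min\Big\{\big(d\ln\tfrac1\rho\big)^{1/4}T^{3/4},\ \big(\tfrac{d\varepsilon}\rho\ln\tfrac1\rho\big)^{1/3}T^{2/3}\Big\}\Big).\tag{5}
$$

## 5 Faster Rates Below Half the Radius

### 5.1 Square-root regret

When $a=\varepsilon/2$, we can afford to guess an endpoint in every round. The load is then the number of groups. A logarithmic number of groups per interval of length $\varepsilon$ turns out to suffice, however finely the centers are spaced.

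**Theorem 5.1.** *In the expert problem of half-width $\varepsilon/2$, regret $O(\sqrt{TL\log(T+1)/\varepsilon})$ is achievable.*

*Proof.* Set $\gamma_i=1$ for all $i$, let $\Delta=1/T$, and use blocks $[j\varepsilon,(j+1)\varepsilon)$. Groups are formed within each block, after merging experts with equal centers.

A weighted median center of the block forms a group by itself. Scan the centers to its left in increasing order. Add each one to the current group if the group's weight stays at most $\Delta$ plus the weight of the block's earlier groups, and otherwise start a new group. Treat the centers to the right of the median symmetrically, in decreasing order.

During either scan, $\Delta$ plus the weight of the completed groups more than doubles with every two groups. So a block has at most $4\log_2(T+1)+3$ groups, and the load is $O(\log(T+1)/\varepsilon)$.

Let $w_G^-$ and $w_G^+$ be the weights of the groups to the left and right of $G$ within its block. Every group with several centers satisfies
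$$w_G\le\Delta+\min\{w_G^-,w_G^+\}.\tag{6}$$
One of the two inequalities is the scanning rule. The other holds because at least half of the block's weight lies at or beyond the median.

We now bound one block's contribution to the bias. After a translation the block is $[0,\varepsilon)$. Its left endpoints lie in $[-\varepsilon/2,\varepsilon/2)$ and its right endpoints lie in $[\varepsilon/2,3\varepsilon/2)$. The contribution is nonpositive unless one of its brackets contains $v$, so assume that one does.

Suppose $v\in[-\varepsilon/2,\varepsilon/2)$, and let $G$ be the last group with $l_G\le v$. The brackets containing $v$ have weight $w_G^-+w_G$. Every left endpoint of the block hits. The right endpoint of every group before $G$ also hits, because it lies in $(v,l_G+\varepsilon)$. The contribution is therefore at most
$$
w_G^-+w_G-\tfrac12(w_G^-+w_G+w_G^+)-\tfrac12w_G^-=\tfrac12(w_G-w_G^+).
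$$
If $G$ has several centers, this is at most $\Delta/2$ by (6). If $G$ has one center, then $u_G=l_G+\varepsilon$ hits as well, and the contribution is nonpositive.

If $v\in[\varepsilon/2,3\varepsilon/2)$, let $G$ be the first group with $u_G>v$. Every right endpoint hits, as does the left endpoint of every later group. The same calculation gives $\frac12(w_G-w_G^-)$, with the same conclusion.

Any $v$ lies in brackets of at most two blocks, so the bias is at most $\Delta$. Proposition 3.1 finishes the proof. ∎

By Lemma 2.3 with $a=\varepsilon/2$, for every $r<\varepsilon/2$,
$$R^*=O\Big(\sqrt{dT/\varepsilon}\,\log\frac T{\varepsilon-2r}\Big).\tag{7}$$

### 5.2 Removing the horizon

For Theorem 2.2, every error term must vanish when all experts are right. We arrange this by guessing only at quantiles and by centering the estimator.

Let $\sigma=\varepsilon/2-r$, $J=\lceil\varepsilon/\sigma\rceil\ge2$ and $h=\varepsilon/J$. A *grid interval* is an interval $[jh,jh+\varepsilon)$ with $j\in\mathbb Z$. Since $2r+\sigma+h\le\varepsilon$, every closed interval of length $2r+\sigma$ lies in a grid interval.

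The experts are the points $\theta'$ of a $\sigma/2$-net of $\Theta$, so $N\le(5/\sigma)^d$. Expert $\theta'$ announces a grid interval containing all points within $r+\sigma/2$ of $\langle\theta',x_t\rangle$. As in Lemma 2.3, each $\theta$ has an expert whose interval contains $v_t$ whenever $|\langle\theta,x_t\rangle-v_t|\le r$. Let $L=\lceil d\ln(5/\sigma)\rceil$.

> **Algorithm 2.** Run epochs with $k=12,24,48,\dots$. At the start of each epoch, reset the weights to be equal and set $\eta=1/(2Jk^2)$. In each round:
>
> 1. Order the announced intervals from left to right, merging equal ones. For $s=1,\dots,k$, *select* the first interval at which the cumulative normalized weight reaches $s/(k+1)$. Repetitions are kept.
> 2. Draw one of the $k$ selected intervals uniformly. Guess a uniformly random one of the $J+1$ multiples of $h$ in its closure. Let $\pi$ be the distribution of the guess $q$, and $S$ its support. Observe $y$.
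> 3. Let $v^0$ be a point covered by the largest weight of intervals. For $z\in S$, put
> $$Y(z)=\mathbf 1\{v^0\ge z\}+\frac{\mathbf 1\{q=z\}}{\pi(z)}\big(y-\mathbf 1\{v^0\ge z\}\big).$$
> Also put $Y(-\infty)=1$ and $Y(+\infty)=0$.
> 4. Let $[l_i,u_i)$ be the smallest interval that contains expert $i$'s interval and has endpoints in $S\cup\{\pm\infty\}$. Set $\hat m_i=1-Y(l_i)+Y(u_i)$, and multiply the weight of $i$ by $e^{-\eta\hat m_i}$.
> 5. Call the round a *refutation* if $q$ is the left endpoint of the drawn interval and $y=0$, or its right endpoint and $y=1$. End the epoch after $Lk^3$ refutations.

Appendix B shows that this algorithm satisfies Theorem 2.2.

## 6 Lower Bound

We state the lower bound and describe the constructions here. The proof is in Appendix A.

**Theorem 6.1.** *Suppose that $\Theta\supseteq[-s,s]^d$, that the coordinate vectors are admissible contexts, and that $20\varepsilon\le s\le1$. The following bounds hold even against oblivious adversaries.*

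1. *For every $r$, $R^*=\Omega(\min\{T,\ d^{1/3}T^{2/3},\ \sqrt{sdT/\varepsilon}\})$.*
2. *If $r\ge\varepsilon/2$, then $R^*=\Omega(\min\{T,\ d^{1/3}T^{2/3}\})$.*
3. *Suppose $r<\varepsilon$ and $M=\varepsilon/\rho\ge200$. Let $\ell=\max\{1,\lfloor\ln(M/33)/\ln(6T)\rfloor\}$. Then*
$$R^*=\Omega(\min\{T,\ (d\ell)^{1/4}T^{3/4},\ (d\ell M)^{1/3}T^{2/3}\}).$$

Each construction has $K$ equally good candidates, one of which is secretly improved by moving probability $\Delta$ into its interval. Only guesses near the boundary of that interval detect the change, so finding it takes about $K/\Delta^2$ boundary guesses.

In the first construction the candidates are isolated atoms, and boundary guesses can be free. In the second, each candidate covers two atoms at distance $\varepsilon$, and every informative guess loses one of them. In the third, the candidates are slight translates of a single interval. They can then be numerous while every informative guess has constant cost, and the construction can be repeated at successively finer scales.

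*Proof of Theorem 2.1.* Take $s=1$. Part (a) follows from (5), (7) and Theorem 6.1(1), since $\varepsilon/\rho\le2$ in that range.

The upper bound in (b) is (5). If $\varepsilon/\rho<200$, the lower bound is Theorem 6.1(2). Otherwise it is Theorem 6.1(3), because $\ln(1/\rho)=\ln M+\ln(1/\varepsilon)=O(\ell\log(T/\varepsilon))$.

For (c), let $\rho\to0$ in Theorem 6.1(3) and use monotonicity in $r$. The statements about the Euclidean norm follow by taking $s=d^{-1/2}$. ∎

## 7 Discussion and Open Problems

Linearity enters the upper bounds only through the size of a net. They therefore extend to any class of $[-1,1]$-valued predictors with finite covering numbers in the supremum norm.

Our algorithms enumerate the net and take time exponential in $d$. Appendix C shows that polynomial time is impossible if learning parity with noise is hard. It would be useful to know whether an offline optimization oracle, or a distributional assumption on the contexts, allows an efficient algorithm.

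Three quantitative questions remain. Theorem 2.1 leaves logarithmic gaps. For the Euclidean norm there is a gap of $d^{1/4}$ in the square-root regime. Finally, for $r\ge\varepsilon/2$ we have not determined the best bound as a joint function of $C$ and $T$.

## References

Allen-Zhu, Z., Bubeck, S., and Li, Y. (2018). Make the minority great again: First-order regret bound for contextual bandits. *ICML*.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.

Bartók, G., Foster, D. P., Pál, D., Rakhlin, A., and Szepesvári, C. (2014). Partial monitoring: Classification, regret bounds, and algorithms. *Mathematics of Operations Research*.

Ben-David, S., Pál, D., and Shalev-Shwartz, S. (2009). Agnostic online learning. *COLT*.

Beygelzimer, A., Langford, J., Li, L., Reyzin, L., and Schapire, R. E. (2011). Contextual bandit algorithms with supervised learning guarantees. *AISTATS*.

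Cesa-Bianchi, N., Cesari, T., Colomboni, R., Fusco, F., and Leonardi, S. (2023). Repeated bilateral trade against a smoothed adversary. *COLT*.

Cesa-Bianchi, N., Lugosi, G., and Stoltz, G. (2006). Regret minimization under partial monitoring. *Mathematics of Operations Research*.

Cohen, M. C., Lobel, I., and Paes Leme, R. (2020). Feature-based dynamic pricing. *Management Science*.

Dudík, M., Langford, J., and Li, L. (2011). Doubly robust policy evaluation and learning. *ICML*.

Kleinberg, R. and Leighton, T. (2003). The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*.

Krishnamurthy, A., Lykouris, T., Podimata, C., and Schapire, R. (2021). Contextual search in the presence of adversarial corruptions. arXiv:2002.11650. Conference version in *STOC*.

Liu, A., Paes Leme, R., and Schneider, J. (2021). Optimal contextual pricing and extensions. *SODA*.

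Lobel, I., Paes Leme, R., and Vladu, A. (2018). Multidimensional binary search for contextual decision-making. *Operations Research*.

Meister, M. and Nietert, S. (2021). Learning with comparison feedback: Online estimation of sample statistics. *ALT*.

Okoroafor, P., Gupta, V., Kleinberg, R., and Goh, E. (2023). Non-stochastic CDF estimation using threshold queries. *SODA*.

Paes Leme, R., Podimata, C., and Schneider, J. (2022). Corruption-robust contextual search through density updates. *COLT*. arXiv:2206.07528.

Xu, J. and Wang, Y.-X. (2022). Towards agnostic feature-based dynamic pricing: Linear policies vs linear valuation with unknown noise. *AISTATS*.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

Zuo, S. (2024). Corruption-robust Lipschitz contextual search. *ALT*. arXiv:2307.13903.

## Appendix A: Proof of Theorem 6.1

### A.1 A single game

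Let $K\ge2$, $0<\Delta\le1/8$ and $\kappa\ge0$. A *game* consists of a finitely supported distribution $P_0$ and pairs of atoms $b_j<a_j$ for $j\in[K]$. The distribution $P_j$ is obtained from $P_0$ by moving mass $\Delta$ from $a_j$ to $b_j$. Put $Q_j=(b_j,a_j]$ and $Q=\bigcup_jQ_j$. We require a number $p$, disjoint sets $A_j$, and nonempty *target sets* $Z_j$ with the following properties.

- **(G1)** The sets $Q_j$ are disjoint, and $P_0(v\ge q)\in[\frac14,\frac34]$ for all $q\in Q$.
- **(G2)** $P_j(|v-z|\le r\text{ for all }z\in Z_j)\ge p+\Delta$.
- **(G3)** For all $q$ and all $j\in[K]$, $P_j(|v-q|\le\varepsilon)\le p+\Delta\mathbf 1\{q\in A_j\}-\kappa\mathbf 1\{q\in Q\}$.

To play the game, draw $j$ uniformly from $[K]$ and then draw $n$ independent values from $P_j$. The *regret in the game* is the expected number of values within $r$ of all points of $Z_j$, minus the learner's expected number of hits.

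**Lemma A.1.** *Let $m=K/(80\Delta^2)$. Every learner has regret at least $\frac14\min\{\Delta n/2,\kappa m\}$ in the game. If $n\le m$, it has regret at least $\Delta n/8$.*

*Proof.* We may assume that the learner is deterministic. Let $n_j$ and $n_Q$ count its guesses in $A_j$ and in $Q$. By (G2) and (G3), its regret given $j$ is at least
$$\mathbb E_j[\Delta(n-n_j)+\kappa n_Q].$$
Let $E_j$ be the event that $n_j>n/2$ and $n_Q\le m$. These events are disjoint. Outside $E_j$, the quantity in brackets is at least $\min\{\Delta n/2,\kappa m\}$, and it is at least $\Delta n/2$ if $n\le m$. So it suffices to show that $\frac1K\sum_j\Pr_j(E_j)\le\frac34$.

Stop the learner just before its $(\lfloor m\rfloor+1)$-st guess in $Q$, if there is one. The stopped transcript determines each $E_j$. The feedback distributions under $P_0$ and $P_j$ differ only for guesses in $Q_j$. There they are Bernoulli with means $\mu\in[\frac14,\frac34]$ and $\mu-\Delta$, so their KL divergence is at most
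$$\frac{\Delta^2}{(\mu-\Delta)(1-\mu+\Delta)}\le10\Delta^2.$$
By the chain rule and the disjointness of the $Q_j$, the stopped transcripts satisfy $\sum_j\mathrm{KL}(\Pr_0\|\Pr_j)\le10\Delta^2m$. Pinsker's inequality and concavity of the square root give
$$\frac1K\sum_j\Pr\nolimits_j(E_j)\le\frac1K+\sqrt{\frac{5\Delta^2m}K}\le\frac12+\frac14.\qquad∎$$

### A.2 Three families of distributions

**Game 1 (any $r$).** Let
$$K=\min\{\lfloor s/(6\varepsilon)\rfloor,\lceil n^{1/3}\rceil+1\},\qquad\Delta=\tfrac1{25}\sqrt{K/n}.$$
Since $2\le K\le3n^{1/3}$, we have $\Delta\le1/(4K)$. Let $P_0$ be uniform on points $z_1<\dots<z_{4K}$ in $[-s,s]$ with spacing $3\varepsilon$. Take $b_j=z_{K+2j-1}$ and $a_j=z_{K+2j}$, and set
$$Z_j=\{b_j\},\qquad A_j=[b_j-\varepsilon,b_j+\varepsilon],\qquad p=\tfrac1{4K},\qquad\kappa=0.$$
Properties (G1) and (G2) are immediate. Property (G3) holds because a guess hits at most one atom. As $n\le m$, the regret is at least $\sqrt{Kn}/200$.

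**Game 2 ($r\ge\varepsilon/2$).** Let $K=2$ and $\Delta=n^{-1/3}/16$. In units of $\varepsilon$, let $P_0$ be uniform on $\{0,3,4,7,10,11,14,17\}$, and take
$$(b_1,a_1)=(4,7),\qquad(b_2,a_2)=(11,14),\qquad Z_j=\{b_j-\tfrac12\},\qquad A_j=[b_j-1,b_j+1].$$
Set $p=\frac14$ and $\kappa=\frac1{16}$.

The probability $P_0(v\ge q)$ equals $\frac58$ on $Q_1$ and $\frac14$ on $Q_2$, which gives (G1). The atoms $b_j-1$ and $b_j$ give (G2). A guess hits at most two atoms, and it gains from the perturbation only if it lies in $A_j$. A guess in $Q$ hits at most one atom, of mass at most $\frac18+\Delta\le p-\kappa$. This gives (G3). The regret is at least $n^{2/3}/128$.

**Game 3 ($\rho\le\varepsilon/200$).** Let $2\le K\le\lceil n^{1/4}\rceil+1$ and $\Delta=\frac1{60}(K/n)^{1/3}$. Since $K\le3n^{1/4}$, we have $8(K+1)\Delta\le3^{4/3}/5<1$.

The game is built on a *window*, which is an interval contained in $[0,\varepsilon/16]$. Write its length as $(K+1)h$, and assume that $h>4\rho$. Measure positions from the window's left end. The distribution $P_0$ has:

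- mass $\frac14$ at each of $-\varepsilon/2$, $\varepsilon/2$ and $4\varepsilon$;
- mass $\frac1{8(K+1)}$ at each of the *light atoms* $\alpha_i=ih-r+h/4$ and $\beta_i=ih+r-h/4$, for $i=1,\dots,K+1$.

Take $b_j=\beta_j$ and $a_j=\beta_{j+1}$, and set
$$Z_j=[jh-\tfrac h4,jh+\tfrac h4],\qquad A_j=[\beta_j-\varepsilon,\beta_{j+1}-\varepsilon),\qquad p=\frac12+\frac{K+2}{8(K+1)},\qquad\kappa=\frac14.$$

On $Q$ we have $P_0(v\ge q)\in[\frac14,\frac38]$, so (G1) holds. Every point of $Z_j$ is within $r$ of $\pm\varepsilon/2$, of $\alpha_j,\dots,\alpha_{K+1}$, and of $\beta_1,\dots,\beta_j$. These atoms have total mass $p+\Delta$ under $P_j$, so (G2) holds.

For (G3), suppose that a guess hits both $\alpha_i$ and $\beta_{i'}$. Then
$$(i'-i)h+2r-h/2\le2\varepsilon<2r+h/2,$$
so $i'\le i$. Hence any guess hits at most $K+2$ light atoms. A guess that hits $4\varepsilon$ hits no other atom. It follows that every guess hits with probability at most $p$ under $P_0$. The perturbation helps only a guess that hits $\beta_j$ but not $\beta_{j+1}$, and such a guess lies in $A_j$.

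Finally, a guess in $Q$ lies in $(r,17\varepsilon/16)$. It can hit only $\varepsilon/2$ and the atoms $\beta_i$, whose total mass under $P_j$ is $\frac38\le p-\kappa$. This proves (G3). The regret is at least $K^{1/3}n^{2/3}/480$.

### A.3 Combining the games

We play $g\le T$ games in succession, each for $n=\lfloor T/g\rfloor\ge T/(2g)$ rounds and each with an independent index $j$. Any remaining rounds have $x_t=0$ and $v_t=0$, so every model scores in them. All values lie in $[-1,1]$, and the sequence does not depend on the learner's guesses.

Each game uses one coordinate vector as its context. Lemma A.1 applies to each game conditional on all earlier games. The regrets therefore add, provided that each coordinate of $\theta$ can be chosen in $[-s,s]$ so as to lie in the target sets of all games that use it.

For parts 1 and 2, let $g=\min\{d,T\}$ and give each game its own coordinate. Game 1 yields regret $\Omega(\sqrt{gKT})$, where $K\ge\min\{s/(12\varepsilon),n^{1/3}\}$. Game 2 yields $\Omega(g^{1/3}T^{2/3})$. Both bounds are $\Omega(T)$ if $g=T$, and they give the stated bounds if $g=d$.

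For part 3, let
$$g=\min\{d\ell,T\},\qquad K=\min\{\lfloor M/100\rfloor,\lceil n^{1/4}\rceil+1\}.$$
Assign at most $\ell$ copies of Game 3 to each coordinate. The first copy on a coordinate uses the window $[0,\varepsilon/16]$. Each later copy uses the target set of the preceding copy as its window. A target set lies inside its window, so the target sets on one coordinate are nested and have a common point.

The $i$-th copy on a coordinate has $h=\varepsilon/(8(2K+2)^i)$. The requirement $h>4\rho$ therefore holds if $(2K+2)^\ell<M/32$. When $\ell=1$, this follows from $2K+2\le3K\le3M/100$. When $\ell\ge2$, it follows from $(2K+2)^\ell\le(6T)^\ell\le M/33$.

The total regret is $\Omega((gK)^{1/3}T^{2/3})$, where $K\ge\min\{M/200,n^{1/4}\}$. This is $\Omega(T)$ if $g=T$. If $g=d\ell$, it is
$$\Omega\big(\min\{(d\ell M)^{1/3}T^{2/3},\ (d\ell)^{1/4}T^{3/4}\}\big).\qquad∎$$

## Appendix B: Proof of Theorem 2.2

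Fix a round of Algorithm 2, with normalized weights $w$ and value $v$. Let $m$ be the weight of the experts whose intervals exclude $v$. Let $\lambda$ be the fraction of the $k$ selected intervals that exclude $v$.

Every point in the closure of a grid interval is within $\varepsilon$ of the whole interval. So the learner misses with probability at most $\lambda$. The round is a refutation with probability exactly $\lambda/(J+1)$.

**Lemma B.1.** *In every round:*

1. *$\lambda\le(1+1/k)m$.*
2. *$\mathbb E_t\hat m_i$ is at most the indicator that expert $i$'s interval excludes $v$, and $\sum_iw_i\mathbb E_t\hat m_i\ge(1-4/k)m$.*
3. *$|\hat m_i|\le2Jk$, and $\sum_iw_i\mathbb E_t\hat m_i^2\le14Jkm$.*

*Proof.* The intervals to the left of $v$ form a prefix of the order, of some weight $m^-$. Those to the right form a suffix, of weight $m^+=m-m^-$. If the $s$-th selected interval is in the prefix, then $s\le(k+1)m^-$. If it is in the suffix, then $k+1-s<(k+1)m^+$. At most $(k+1)m$ indices $s\in[k]$ satisfy one of these conditions, which proves part 1.

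For part 2, $\mathbb E_tY(z)=\mathbf 1\{v\ge z\}$, so $\mathbb E_t\hat m_i=\mathbf 1\{v\notin[l_i,u_i)\}$. This proves the first assertion. For the second, we bound the weight of the intervals that exclude $v$ but contain it after rounding.

If such an interval is in the prefix, it comes after every selected interval in the prefix. Otherwise the right endpoint of a selected interval would stop the rounding at or before $v$. All such intervals thus lie in a single gap: strictly between two consecutive selected intervals, before the first, or after the last. A gap has weight at most $1/(k+1)$. The same argument applies to the suffix, so the total weight is at most $2/(k+1)$. This is at most $4m/k$ if $m\ge\frac12$.

If $m<\frac12$, then $\lambda<1$ by part 1, so some selected interval contains $v$. Both endpoints of the cell $[jh,(j+1)h)$ containing $v$ then belong to $S$. Rounding cannot extend any interval into that cell, and the weight in question is zero.

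For part 3, write $\hat m_i=\mathbf 1\{v^0\notin[l_i,u_i)\}+\xi_i$. The term $\xi_i$ vanishes unless $q\in\{l_i,u_i\}$, and $|\xi_i|\le1/\pi(q)\le(J+1)k$. Since $J\ge2$,
$$|\hat m_i|\le2Jk,\qquad\mathbb E_t\hat m_i^2\le2+4(J+1)k\le7Jk.$$
If expert $i$'s interval contains both $v$ and $v^0$, then $Y(l_i)=1$ and $Y(u_i)=0$ whatever the guess, so $\hat m_i=0$. By the choice of $v^0$, the remaining experts have total weight at most $2m$. ∎

*Proof of Theorem 2.2.* Let $i^*$ be the expert associated with $\theta$, and let $\chi_t=\mathbf 1\{|\langle\theta,x_t\rangle-v_t|>r\}$. Fix the epoch with parameter $k$. Let $\mathcal T_k$ be its set of rounds and $p_k$ the probability that this set is nonempty.

We have $\eta|\hat m_{t,i}|\le1$. Applying $e^{-z}\le1-z+z^2$ to the total weight therefore gives the usual exponential weights inequality,
$$
\sum_{t\in\mathcal T_k}\Big(\sum_iw_{t,i}\hat m_{t,i}-\hat m_{t,i^*}\Big)\le\frac L\eta\mathbf 1\{\mathcal T_k\ne\emptyset\}+\eta\sum_{t\in\mathcal T_k}\sum_iw_{t,i}\hat m_{t,i}^2.
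$$
Whether $t\in\mathcal T_k$ is determined before round $t$. Taking expectations and using parts 2 and 3 of Lemma B.1,
$$
\Big(1-\frac{11}k\Big)\mathbb E\sum_{t\in\mathcal T_k}m_t\le\mathbb E\sum_{t\in\mathcal T_k}\chi_t+2JLk^2p_k.
$$

By part 1, $(1-11/k)m_t\ge(1-12/k)\lambda_t$. The epoch has at most $Lk^3$ refutations, so $\mathbb E\sum_{t\in\mathcal T_k}\lambda_t\le(J+1)Lk^3p_k$. Consequently,
$$
\mathbb E\sum_{t\in\mathcal T_k}\lambda_t\le\mathbb E\sum_{t\in\mathcal T_k}\chi_t+20JLk^2p_k.\tag{8}
$$

Let $F$ be the total number of refutations, and let $k_*$ be the parameter of the last nonempty epoch. Either $k_*=12$, or the preceding epoch was completed and $F\ge L(k_*/2)^3$. The sum of $k^2$ over nonempty epochs is at most $\frac43k_*^2=O(1+(F/L)^{2/3})$.

Put $\Lambda=\mathbb E\sum_t\lambda_t$, so that $\mathbb EF=\Lambda/(J+1)$. Summing (8) over the epochs and applying Jensen's inequality gives
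$$\Lambda\le C+O\big(JL+(JL)^{1/3}\Lambda^{2/3}\big).$$
By Young's inequality, this implies $\Lambda\le2C+O(JL)$. Substituting that bound into the right-hand side yields
$$\Lambda\le C+O\big(JL+(JL)^{1/3}C^{2/3}\big).$$
The expected number of misses is at most $\Lambda$, and $JL=O(D)$. ∎

## Appendix C: A Computational Barrier

In *learning parity with noise*, one receives independent pairs $(z,b)$ with $z$ uniform in $\{0,1\}^d$. In the planted case, $b$ equals $\langle\phi,z\rangle\bmod2$ for a fixed secret $\phi\in\{0,1\}^d$, flipped independently with probability $\frac14$. In the null case, $b$ is an independent uniform bit. The standard hardness assumption is that no polynomial-time algorithm distinguishes the two cases with inverse-polynomial advantage.

**Proposition C.1.** *Under this assumption, there is no constant $c>0$ and no algorithm running in time $\mathrm{poly}(d,1/\varepsilon,T)$ whose regret is at most $\mathrm{poly}(d,1/\varepsilon)\,T^{1-c}$. This holds even for $r=0$, and for both the maximum norm and the Euclidean norm.*

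*Proof.* Let $\varepsilon=1/(20d)$. Given a pair $(z,b)$, draw $u$ uniformly from the $d$ integers in $\{0,\dots,2d-1\}$ that have parity $b$. Give the learner the context $z/d$, and answer its guess using the value $u/(2d)$.

In the planted case, the model $\theta=\phi/2$ predicts the value exactly with probability $3/(4d)$. In the null case, $u$ is uniform and independent of the context and the past. A guess is within $\varepsilon$ of at most one possible value, so it hits with probability at most $1/(2d)$.

Choose $T=\mathrm{poly}(d)$ large enough that the regret is at most $T/(8d)$. In a uniformly random round, the learner hits with probability at least $5/(8d)$ in the planted case and at most $4/(8d)$ in the null case. The simulator knows the values, so it can test for this event and obtain advantage $1/(8d)$.

For the Euclidean norm, use the context $z/\sqrt d$ and the model $\phi/(2\sqrt d)$. ∎
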